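# Cycling of the Alternating Projection Method for Complex Equiangular Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating projection method of Tropp, Dhillon, Heath and Strohmer searches for an equiangular tight frame of $L$ vectors in dimension $N$. Zhu and Li proved that its iterates converge once the objective falls below a threshold, which gives the spectral projection a local contraction property. We ask whether it is enough that every projection along the way is unique. Over the complex field the answer is no. For every sufficiently large $L$ and every $10\le N\le L-10$, we construct an initialization for which all projections are unique and the Gram matrices approach a cycle of length two. For $20\le N\le L-20$, convergence can fail even up to equivalence of frames. The companion method for packing complex lines also cycles. In the other direction, we show that the iterates of the equiangular method converge whenever one cluster point is a local minimizer, with no condition on the objective value.

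## 1 Introduction

Fix integers $1\le N<L$, and put $a=L/N$ and $\xi=\sqrt{(L-N)/(N(L-1))}$. We study the matrix nearness problem

$$\underset{G\in\mathbb G_a,\ H\in\mathbb H_\xi}{\text{minimize}}\quad g(G,H)=\|G-H\|_F^2,\tag{1}$$

where

$$\begin{aligned}\mathbb G_a&=\{a\Pi:\ \Pi\in\mathbb C^{L\times L}\text{ is an orthogonal projector of rank }N\},\\ \mathbb H_\xi&=\{H\in\mathbb C^{L\times L}:\ H=H^*,\ H_{ii}=1,\ |H_{ij}|\le\xi\text{ for }i\ne j\}.\end{aligned}$$

The common points of these sets are the Gram matrices of equiangular tight frames (ETFs). Tropp et al. [2] proposed the following method for (1).

> **Algorithm 1.** Choose $H_0\in\mathbb H_\xi$. For $k=0,1,\dots$, take
> $$G_{k+1}\in\mathcal P_{\mathbb G_a}(H_k),\qquad H_{k+1}=\mathcal P_{\mathbb H_\xi}(G_{k+1}).$$

Both projections are explicit. Order the eigenvalues of a Hermitian matrix as $\lambda_1\ge\lambda_2\ge\cdots$. When $\lambda_j>\lambda_{j+1}$, write $\Pi_j(\cdot)$ for the spectral projector of the first $j$ eigenvalues. The projection onto $\mathbb G_a$ is unique exactly when $\lambda_N(H)>\lambda_{N+1}(H)$, and then equals $a\Pi_N(H)$. The projection onto $\mathbb H_\xi$ resets the diagonal to one and clips every other entry radially to the disc of radius $\xi$.

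Ties cause a trivial kind of non-convergence: at $H=I$ one may choose a different diagonal $G$ in each step. Our question concerns runs in which no choice ever arises.

*If every projection in Algorithm 1 is unique, must the iterates converge?*

### 1.1 Previous related work

Tropp et al. [2] proved subsequence convergence to fixed points, assuming that some iterate satisfies $g(G_k,H_k)<a^2/2$. Dhillon et al. [3] adapted the method to Grassmannian packings. They reported that it appears to converge in practice, and that a proof is missing [3, Section 3.5].

Zhu and Li [1] proved convergence of bounded alternating projection sequences on semi-algebraic sets when one set has the *three-point property* and the other has the *local contraction property*. They deduced that Algorithm 1 converges under the same threshold $a^2/2$. Their statement is for real matrices, and their proof also applies to Hermitian ones. At the end of [1, Section 3.2] they observe that uniqueness of the projection does not suffice for their argument. That observation prompted our question.

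Other convergence theorems concern intersecting sets [7, 8] or add proximal terms [9]. Noll [4] treats disjoint sets and obtains convergence of one of the two sequences, noting that the other need not follow. The non-convergent examples of Bauschke and Noll [5, 6] use spirals that are not semi-algebraic. In (1), both sets are prescribed: one is convex and the other is an algebraic manifold. We know of no earlier non-convergent run of Algorithm 1 without ties.

### 1.2 Outline and our contributions

- In Section 2, we give two properties of a single matrix that force Algorithm 1 to cycle in all large sizes (Theorem 1). We also prove that cycling cannot occur at a local minimizer (Theorem 2).
- In Section 3, we build such a matrix from a pentagon, a tetrahedron and an octahedron. This answers the question negatively (Theorem 3), and does the same for the packing method of [3] (Theorem 4).

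Thus the local contraction property of [1] cannot be replaced by uniqueness of the projections, even for the ETF problem.

## 2 Cycling analysis for the alternating projection method

We write $\langle x,y\rangle=x^*y$ and use $\circ$ for the entrywise product. The all-ones matrix of order $\ell$ is $J_\ell$. The function $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$, acts on matrices entrywise.

**Definition 1.** A *pattern* is a Hermitian matrix $A$ with unit diagonal whose entries have modulus $0$ or $1$. A *phase perturbation* of $A$ is a real antisymmetric matrix $\Omega$ that vanishes wherever $A$ does. We put $A(\Omega)_{\alpha\beta}=A_{\alpha\beta}e^{i\Omega_{\alpha\beta}}$.

**Assumption 1.** There are a pattern $A$ of order $n$, a linear space $\mathbb W$ of its phase perturbations, and integers $1\le r<s<n$ with the following properties.

(i) *Double fixed point property.* The number $\lambda^\star=\lambda_{r+1}(A)$ satisfies $\lambda_r(A)>\lambda^\star>\max\{\lambda_{s+1}(A),1\}$. For $\Omega$ near $0$ in $\mathbb W$,

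$$\lambda_{r+1}(A(\Omega))=\lambda_s(A(\Omega))=:\Lambda(\Omega),\qquad \operatorname{sgn}\Pi_j(A(\Omega))=A(F_j(\Omega))\quad(j=r,s),$$

where $F_r,F_s$ are smooth maps into $\mathbb W$ that fix $0$.

(ii) *Overtaking property.* Let $q$ be the quadratic term in the Taylor expansion of $\Lambda$ at $0$. There are $\omega,\omega'\in\mathbb W$ and $\rho\in(0,1)$ such that

$$DF_s(0)\omega=\rho\omega',\qquad DF_r(0)\omega'=\rho\omega,\qquad q(\omega)>q(\omega').$$

**Remark 1.** Matrices that share their signs with one of their spectral projectors also arise in the study of maximal projection constants [13]. Property (i) asks for this at two ranks at once.

### 2.1 Consequence of Assumption 1 and proof highlight

Write $H_k=I+\xi(A_k-I)$ and

$$\eta=\frac\xi a=\frac1L\sqrt{\frac{N(L-N)}{L-1}}\le\frac1{2\sqrt{L-1}}.\tag{2}$$

Suppose that $\lambda_N(A_k)>\lambda_{N+1}(A_k)$ and that all nonzero off-diagonal entries of $\Pi_N(A_k)$ have modulus at least $\eta$. Then one step of Algorithm 1 is

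$$G_{k+1}=a\Pi_N(A_k),\qquad (A_{k+1})_{ij}=\operatorname{sgn}\Pi_N(A_k)_{ij}\quad(i\ne j).\tag{3}$$

The function $\Lambda$ is smooth, being the mean of an isolated group of eigenvalues. With $E=\Pi_s(A)-\Pi_r(A)$, its derivative satisfies

$$(s-r)D\Lambda(0)\Omega=i\sum_{\alpha,\beta}\overline{E_{\alpha\beta}}A_{\alpha\beta}\Omega_{\alpha\beta}.$$

By (i), the coefficients $\overline{E_{\alpha\beta}}A_{\alpha\beta}$ are real and symmetric. The sum therefore vanishes, and

$$\Lambda(\Omega)=\lambda^\star+q(\Omega)+O(\|\Omega\|^3).\tag{4}$$

The proof has three steps.

1. Let two perturbed copies of $A$ share a total rank $r+s$. The copy with larger $\Lambda$ receives rank $s$.
2. Use the overtaking property to make the copies exchange roles at every step, while both tend to $A$.
3. Add stationary blocks to reach the prescribed $N$ and $L$.

### 2.2 Convergence to a two-cycle

The first lemma is a standard application of the Lyapunov–Perron method. It needs no assumption on the other eigenvalues.

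**Lemma 1.** *Let $\Psi$ be a smooth map defined near $0$ in a finite-dimensional real space. Suppose $\Psi(0)=0$ and $D\Psi(0)v=\rho v$ with $0<\rho<1$. For small $\epsilon>0$, there is an orbit $z_{k+1}=\Psi(z_k)$ with $z_k=\epsilon\rho^kv+o(\rho^k)$.*

*Proof.* Put $M=D\Psi(0)$. Choose $\tilde\rho\in(\rho^2,\rho)$ different from the modulus of every eigenvalue of $M$. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $\tilde\rho$. On sequences with norm $\|h\|=\sup_{k\ge0}\tilde\rho^{-k}|h_k|$, define

$$(Sh)_k=\sum_{j<k}M^{k-1-j}P_-h_j-\sum_{j\ge k}M^{k-1-j}P_+h_j,$$

where negative powers are taken on the range of $P_+$. The operator $S$ is bounded, and $(Sh)_{k+1}-M(Sh)_k=h_k$.

Consider the map

$$e\longmapsto S\big((\Psi-M)(\epsilon\rho^kv+e_k)\big)_k$$

on the ball $\|e\|\le\epsilon$. Since $\rho^2<\tilde\rho<\rho$, its values have norm $O(\epsilon^2)$ and its Lipschitz constant is $O(\epsilon)$. For small $\epsilon$ it has a fixed point $e$, and $z_k=\epsilon\rho^kv+e_k$ is the required orbit. ∎

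**Lemma 2 (stationary blocks).** *Fix $\lambda^\star>1$ and an integer $n_0\ge0$. For all large $L$ and all integers $0\le N'\le L/2$, there is a pattern $C$ of order $L-n_0$ with the following properties.*

*(i) $C$ is a direct sum of blocks from a finite list depending only on $\lambda^\star$.*

*(ii) $\lambda^\star$ is not an eigenvalue of $C$, and each block has at most one distinct eigenvalue above $\lambda^\star$.*

*(iii) The spectral projector $\Pi^C$ for the eigenvalues above $\lambda^\star$ has rank $N'$, and $\operatorname{sgn}\Pi^C$ agrees with $C$ off the diagonal.*

*Proof.* We use three blocks. The block $[1]$ contributes rank $0$. The block $J_\ell$, for a fixed $\ell>\lambda^\star$, contributes rank $1$.

For the third block, recall that each $v\ge7$ with $v\equiv1,3\pmod6$ gives an ETF of $\ell'=v(v+1)/2$ vectors in dimension $v(v-1)/6$ [11]. Its Naimark complement is an ETF in dimension $d=v(v+2)/3>2\ell'/3$. Take the entrywise sign of the Gram matrix of this complement. It has the eigenvalue

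$$1+\sqrt{(\ell'-1)(\ell'-d)/d}$$

on the range of the Gram matrix, and a nonpositive eigenvalue on its kernel. Fix $v$ so large that the displayed eigenvalue exceeds $\lambda^\star$. This block contributes rank $d$.

Use $\lfloor N'/d\rfloor$ copies of the third block and fewer than $d$ copies of the second to obtain rank $N'$. Their total order is at most $3L/4+d\ell$, which is at most $L-n_0$ for large $L$. Fill the remaining positions with the first block. ∎

**Theorem 1.** *Under Assumption 1, there is $L_0$ such that, whenever $L\ge L_0$ and $r+s\le N\le L-r-s$, some run of Algorithm 1 has the following properties.*

*(i) $\lambda_N(H_k)>\lambda_{N+1}(H_k)$ for every $k\ge0$.*

*(ii) $\|H_k-H^\star\|_F=O(\rho^k)$ for some $H^\star$.*

*(iii) The sequences $G_{2k}$ and $G_{2k+1}$ converge to limits at distance $a\sqrt{2(s-r)}$.*

*Proof.* The substitution $A_k\mapsto2I-A_k$, $N\mapsto L-N$ replaces $\Pi_N(A_k)$ by its complement. It preserves $\eta$ and the recursion (3). We may therefore assume $N\le L/2$. Take $C$ from Lemma 2 with $n_0=2n$ and $N'=N-r-s$.

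On $\mathbb W\times\mathbb W$, define

$$\Psi(\Omega,\Omega')=(F_r(\Omega'),F_s(\Omega)).\tag{5}$$

The pair $(\omega,\omega')$ is an eigenvector of $D\Psi(0)$ with eigenvalue $\rho$. Let $(\Omega_k,\Omega_k')$ be the orbit given by Lemma 1. By (4),

$$\Lambda(\Omega_k)-\Lambda(\Omega_k')=\epsilon^2\rho^{2k}\big(q(\omega)-q(\omega')+o(1)\big)>0\tag{6}$$

for all large $k$. Set

$$A_k=\begin{cases}A(\Omega_k)\oplus A(\Omega_k')\oplus C,&k\text{ even},\\ A(\Omega_k')\oplus A(\Omega_k)\oplus C,&k\text{ odd}.\end{cases}\tag{7}$$

For large $k$, exactly $2r+N'=N-(s-r)$ eigenvalues of $A_k$ stay a fixed distance above $\lambda^\star$. They are followed by $s-r$ copies of $\Lambda(\Omega_k)$, and then by $s-r$ copies of $\Lambda(\Omega_k')$. Thus the gap at position $N$ is the positive number (6). For even $k$,

$$\Pi_N(A_k)=\Pi_s(A(\Omega_k))\oplus\Pi_r(A(\Omega_k'))\oplus\Pi^C,\tag{8}$$

and for odd $k$ the first two summands are exchanged.

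The nonzero entries in (8) are bounded away from zero, uniformly in $N$, $L$ and large $k$. By (2), their moduli exceed $\eta$ once $L$ is large. Hence (3) applies, and by (5) it sends $A_k$ to $A_{k+1}$.

Start the algorithm at a sufficiently large even index. Assertions (i) and (ii) follow. The two limits of (8) differ by $E\oplus(-E)\oplus0$, where $E$ is a projector of rank $s-r$. This gives (iii). ∎

### 2.3 Convergence at local minimizers

The next theorem does not use Assumption 1. Part (i) is contained in the argument of [1] (see also [4]), and we recall its short proof.

**Theorem 2.** *For any $1\le N<L$ and any run of Algorithm 1, the following hold.*

*(i) $H_k$ converges to some $H^\star$.*

*(ii) If a cluster point $(G^\star,H^\star)$ is a local minimizer of (1), then $\lambda_N(H^\star)>\lambda_{N+1}(H^\star)$ and $G_k\to G^\star$.*

*(iii) Let $g^\sharp$ be the minimum of (1) under the extra constraint $\lambda_N(H)=\lambda_{N+1}(H)$. Then $g^\sharp>\min g$, and the iterates converge if $g(G_k,H_k)<g^\sharp$ for some $k$.*

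*Proof.* Show (i): Put $g_k=g(G_k,H_k)$ and $d_k=\|H_k-H_{k-1}\|_F$. Convexity of $\mathbb H_\xi$ gives $g_k-g_{k+1}\ge d_{k+1}^2$. Let $g_\infty=\lim g_k$. If some $g_k$ equals $g_\infty$, then $H_k$ is eventually constant.

Otherwise, add the indicator functions of the two sets to $g$. The resulting semi-algebraic function has the subgradient $(2(H_{k-1}-H_k),0)$ at $(G_k,H_k)$, and equals $g_\infty$ on the compact set of cluster points. The uniform Kurdyka–Łojasiewicz inequality [10] gives a nonnegative, increasing, concave function $\varphi$ such that $2d_k\varphi'(g_k-g_\infty)\ge1$ for large $k$. With $\varphi_k=\varphi(g_k-g_\infty)$, we obtain

$$d_{k+1}^2\le2d_k(\varphi_k-\varphi_{k+1}),\qquad\text{hence}\qquad 2d_{k+1}\le d_k+2(\varphi_k-\varphi_{k+1}).$$

Summing gives $\sum d_k<\infty$.

Show (ii): By (i), $G^\star\in\mathcal P_{\mathbb G_a}(H^\star)$. Suppose the gap vanishes. Then $H^\star$ has unit eigenvectors $u\in\operatorname{range}G^\star$ and $v\in\ker G^\star$ with the same eigenvalue. Replacing $u$ by $(u+zv)/\sqrt{1+|z|^2}$, with $z\in\mathbb C$, gives another nearest point

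$$G(z)=G^\star+\frac a{1+|z|^2}\big(zvu^*+\bar zuv^*+|z|^2(vv^*-uu^*)\big).$$

For small $z$, the pair $(G(z),H^\star)$ is again a local minimizer. By convexity, $\mathcal P_{\mathbb H_\xi}(G(z))=H^\star$.

Let $V=\operatorname{span}\{u,v\}$. Choose $i\ne j$ such that the projections $x,y$ of $e_i,e_j$ onto $V$ are linearly independent. Every fibre of radial clipping is a point or a half-line. Moreover, the differences $G(z)-G^\star$ for small $z$ span, over $\mathbb R$, all traceless Hermitian operators on $V$. Consequently there is a unimodular $\chi$ with $\operatorname{Im}(\chi x^*Xy)=0$ for all such operators $X$.

For $T=\chi yx^*$, this says that $T-T^*$ is scalar on $V$. Thus $T$ is normal. A normal matrix of this form has $x$ parallel to $y$, a contradiction. The gap is therefore positive, and $G_{k+1}=a\Pi_N(H_k)$ converges by continuity.

Show (iii): The constraint set is compact and nonempty, since $H=I$ is allowed. By the argument for (ii), it contains no global minimizer of (1). Hence $g^\sharp>\min g$. If some $g_k<g^\sharp$, then $H^\star$ has a positive gap, so $G_k$ converges. ∎

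**Remark 2.** The Hoffman–Wielandt estimate in [1, 2] gives $g^\sharp\ge a^2/2$. The new point in (iii) is that $g^\sharp$ always exceeds the optimal value, however far apart the two sets are.

## 3 Non-convergence of the alternating projection method for designing frames

### 3.1 Equiangular tight frames

**Theorem 3.** *There is $L_0$ such that the following hold for all $L\ge L_0$.*

*(i) If $10\le N\le L-10$, then Algorithm 1 has a run in which every projection is unique, $H_k$ converges linearly, and $G_{2k}$ and $G_{2k+1}$ converge to limits at distance $2a$.*

*(ii) If $20\le N\le L-20$, then it has a run in which every projection is unique and $\sum_i(G_k)_{ii}^2$ does not converge.*

The quantity in (ii) is unchanged by permuting or rephasing the frame vectors, and by unitary or antiunitary maps. So that run does not converge even up to equivalence of frames.

*Proof of Theorem 3.* We verify Assumption 1 with $r=4$ and $s=6$.

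Let $\sigma_0=I$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. A unit vector $h\in\mathbb C^2$ has a Bloch vector $b\in S^2$, defined by $hh^*=(I+\sum_jb_j\sigma_j)/2$. These satisfy $|\langle h,h'\rangle|^2=(1+b\cdot b')/2$.

Choose $f_0$ with Bloch vector $(1,1,1)/\sqrt3$, and a unit vector $f_0^\perp$ orthogonal to it. For $t=0,\dots,3$, put $f_t=\sigma_tf_0$ and $f_t^\perp=\sigma_tf_0^\perp$. Let $\mathcal T=\{f_0,\dots,f_3\}$, and let $\mathcal O$ consist of six unit vectors with Bloch vectors $\pm e_1,\pm e_2,\pm e_3$. These are a tetrahedron and an octahedron. The rotations of the tetrahedron act transitively on each, and lift to unitary maps of $\mathbb C^2$.

Two vectors of $\mathcal T\cup\mathcal O$ are orthogonal only when they are the two eigenvectors of a Pauli matrix. We can therefore define

$$\psi_t(h)=\operatorname{Im}\frac{\langle h,f_t^\perp\rangle}{\langle h,f_t\rangle},\qquad h\in\mathcal T\cup\mathcal O.$$

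**Lemma 3.** *Let $\mathcal S\in\{\mathcal T,\mathcal O\}$ and $w_{\mathcal S}=\sum_{h\in\mathcal S}|\langle h,f_0\rangle|$. For every $f\in\mathcal T\cup\mathcal O$,*

$$\sum_{h\in\mathcal S}hh^*=\frac{|\mathcal S|}2I,\qquad \sum_{h\in\mathcal S}h\operatorname{sgn}\langle h,f\rangle=\Big(\sum_{h\in\mathcal S}|\langle h,f\rangle|\Big)f.\tag{9}$$

*Moreover,*

$$\sum_{h\in\mathcal S}i\psi_t(h)\,h\operatorname{sgn}\langle h,f_t\rangle=w_{\mathcal S}\theta_{\mathcal S}f_t^\perp,\qquad \sum_{h\in\mathcal S}|\langle h,f_t\rangle|\psi_t(h)^2=w_{\mathcal S}\theta_{\mathcal S},\tag{10}$$

*where*

$$0<\theta_{\mathcal T}=\frac{3-\sqrt3}2<\theta_{\mathcal O}=\frac{\sqrt6-1}2<1.$$

*Proof.* All summands are unchanged when $h$ is multiplied by a phase. The first identity holds because the Bloch vectors sum to zero.

A nontrivial rotation of the tetrahedron fixes the Bloch vector of $f$. It has a unitary lift whose fixed space is $\mathbb Cf$. This lift fixes the second sum in (9), so that sum is a multiple of $f$. Taking the inner product with $f$ gives the coefficient.

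For (10), write $h=xf_t+ye^{i\phi}f_t^\perp$ with $x>0$ and $y\ge0$. Then $\psi_t(h)=-(y/x)\sin\phi$. Apart from $f_t$, which contributes zero, the vectors form triples with equal $x$ and angles $\phi,\phi\pm2\pi/3$. Each triple contributes $(3y^2/2x)f_t^\perp$ to the first sum and $3y^2/2x$ to the second.

The tetrahedron has one triple, with $x^2=1/3$. Thus $w_{\mathcal T}=1+\sqrt3$ and $w_{\mathcal T}\theta_{\mathcal T}=\sqrt3$. The octahedron has two triples, with parameters $(x,y)$ and $(y,x)$, where $xy=1/\sqrt6$. Thus

$$\theta_{\mathcal O}=\frac{y^2/x+x^2/y}{2(x+y)}=\frac{1-xy}{2xy}=\frac{\sqrt6-1}2.\qquad∎$$

We now define the pattern. Its indices are divided into six *cells*, labelled by $\mathbb Z_5\cup\{*\}$. Each cell in $\mathbb Z_5$ contains $m$ copies of $\mathcal T$, and the cell $*$ contains one copy of $\mathcal O$. So $n=20m+6$, and each index $\alpha$ has a cell $c_\alpha$ and a vector $h_\alpha$.

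Set $B_{cc'}=1$ if $c-c'\in\{0,\pm1\}$ and $B_{cc'}=-1$ otherwise, reading $*$ as $0$ in this rule. Define

$$A_{\alpha\beta}=B_{c_\alpha c_\beta}\operatorname{sgn}\langle h_\alpha,h_\beta\rangle.\tag{11}$$

Each Pauli matrix permutes the lines in every copy of $\mathcal T$ or $\mathcal O$, and hence permutes the indices. Let $\mathbb W$ be the space of phase perturbations invariant under these permutations. The integer $m$ will be fixed and large. All limits in Lemmas 4–6 are taken as $m\to\infty$.

**Lemma 4 (double fixed point property).** *For large $m$, Assumption 1(i) holds with $r=4$ and $s=6$. In addition, $-\lambda_n(A)<2\lambda^\star$.*

*Proof.* For a real function $u$ on the cells and $z\in\mathbb C^2$, define $[u,z]\in\mathbb C^n$ by $[u,z]_\alpha=u(c_\alpha)\langle h_\alpha,z\rangle$. By (9),

$$\langle[u,z],[u',z']\rangle=(u,u')\langle z,z'\rangle,\qquad A[u,z]=[Ru,z],$$

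where

$$(u,u')=2m\sum_{c\in\mathbb Z_5}u(c)u'(c)+3u(*)u'(*),\qquad R_{cc'}=B_{cc'}\sum_{\beta:\,c_\beta=c'}|\langle h_\beta,h_\alpha\rangle|$$

for any $\alpha$ in cell $c$. The matrix $R$ is self-adjoint for $(\cdot,\cdot)$. It commutes with the reflection $c\mapsto-c$, which fixes $*$.

Put $w=1+\sqrt3$. Let $B_5$ be the restriction of $B$ to $\mathbb Z_5$. Its eigenvalues are $1+\sqrt5$, $1$ and $1-\sqrt5$, with multiplicities $2,1,2$. The matrix $R/(mw)$ has a limit whose $\mathbb Z_5$ block is $B_5$, whose column $*$ is zero, and whose row $*$ is $\kappa$ times row $0$ for some $\kappa>0$.

The eigenvalues of this limit are simple on the even functions, and simple on the odd functions. Hence $R$ has orthonormal eigenvectors $u_1,u_2,u_3$, with $u_2$ odd and the others even, whose eigenvalues satisfy

$$\frac{\mu_1}{mw},\ \frac{\mu_2}{mw}\to1+\sqrt5,\qquad\frac{\mu_3}{mw}\to1.$$

For $c\in\mathbb Z_5$,

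$$\sqrt{10m}\,\big(u_1(c),u_2(c),u_3(c)\big)\to\Big(\sqrt2\cos\frac{2\pi c}5,\ \sqrt2\sin\frac{2\pi c}5,\ 1\Big).\tag{12}$$

The limit at $*$ is $\kappa$ times the limit at $0$.

To locate the rest of the spectrum of $A$, set the rows and columns of cell $*$ to zero. This changes $A$ by $O(\sqrt m)$ in norm. It leaves the block $B_5\otimes J_m\otimes S$, where $S=(\operatorname{sgn}\langle f_t,f_{t'}\rangle)$ has the double eigenvalues $1\pm\sqrt3$. Weyl's inequality gives

$$\frac{\lambda_7(A)}m\to(\sqrt5-1)(\sqrt3-1)<w,\qquad-\frac{\lambda_n(A)}m\to(\sqrt5-1)w<2w.$$

So the six largest eigenvalues of $A$ are $\mu_1,\mu_2,\mu_3$, each taken twice. The required inequalities hold with $\lambda^\star=\mu_3$.

The projector $E_p$ onto $\{[u_p,z]:z\in\mathbb C^2\}$ has entries

$$(E_p)_{\alpha\beta}=u_p(c_\alpha)u_p(c_\beta)\langle h_\alpha,h_\beta\rangle.\tag{13}$$

We have $\Pi_4(A)=E_1+E_2$ and $\Pi_6(A)=E_1+E_2+E_3$. By (12), the coefficients of $\langle h_\alpha,h_\beta\rangle$ in these projectors, multiplied by $10m$, tend to

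$$2\cos\frac{2\pi(c_\alpha-c_\beta)}5\qquad\text{and}\qquad1+2\cos\frac{2\pi(c_\alpha-c_\beta)}5.$$

Here each occurrence of $*$ is read as $0$ and contributes a factor $\kappa$. Both expressions are nonzero and have sign $B_{c_\alpha c_\beta}$. Thus $\operatorname{sgn}\Pi_4(A)=\operatorname{sgn}\Pi_6(A)=A$.

It remains to treat perturbations. If $\sigma_jh_\alpha=\chi h_{\alpha'}$, with $\alpha'$ in the same copy as $\alpha$, put $U_je_\alpha=\chi e_{\alpha'}$. These unitary matrices satisfy $U_1U_2=-U_2U_1$ and commute with $A(\Omega)$ for every $\Omega\in\mathbb W$. Taking determinants on an eigenspace of $A(\Omega)$ shows that its dimension is even. Hence $\lambda_5(A(\Omega))=\lambda_6(A(\Omega))$ for small $\Omega$.

If $A_{\alpha\beta}=0$, then $e_\alpha,e_\beta$ are eigenvectors of some $U_j$ with opposite eigenvalues. That entry therefore vanishes in every spectral projector of $A(\Omega)$. At the remaining entries, set

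$$F_j(\Omega)_{\alpha\beta}=\arg\frac{\Pi_j(A(\Omega))_{\alpha\beta}}{A_{\alpha\beta}},\qquad j=4,6.\tag{14}$$

These maps are smooth near $0$ and vanish at $0$. They take values in $\mathbb W$ because the projectors commute with $U_1,U_2,U_3$. ∎

We next consider perturbations that pull two coincident tetrahedra apart. Choose two copies of $\mathcal T$ in cell $0$. Denote their indices by $t^+$ and $t^-$, and put $v_t=e_{t^+}-e_{t^-}$. Then $Av_t=0$. For an even real function $\delta$ on the cells, define

$$b_t(\alpha)=\delta(c_\alpha)\psi_t(h_\alpha),\qquad\Omega_\delta=\sum_{t=0}^3\big(b_tv_t^{\mathsf T}-v_tb_t^{\mathsf T}\big).$$

A Pauli matrix sends $(f_t,f_t^\perp)$ to another such pair, up to a common phase. Therefore $\Omega_\delta\in\mathbb W$.

Let $\theta(c)=\theta_{\mathcal T}$ on $\mathbb Z_5$ and $\theta(*)=\theta_{\mathcal O}$. For $p=1,3$, define

$$\nu_p(c)=\frac{R_{0c}u_p(c)}{\mu_pu_p(0)},\qquad\nu_p[\delta]=\sum_c\nu_p(c)\delta(c).$$

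The weights $\nu_p(c)$ sum to one, although some are negative. Finally, put

$$\tau(c)=\frac{u_3(c)u_3(0)}{u_1(c)u_1(0)+u_3(c)u_3(0)}.\tag{15}$$

**Lemma 5.** *We have $DF_j(0)\Omega_\delta=\Omega_{M_j\delta}$ and $q(\Omega_\delta)=4\mu_3u_3(0)^2Q(\delta)$, where*

$$M_4\delta=\nu_1[\theta\delta]\mathbf1,\qquad M_6\delta=\nu_1[\theta\delta](\mathbf1-\tau)+\nu_3[\theta\delta]\tau,$$

$$Q(\delta)=\nu_3[\theta\delta]^2-\nu_3[\theta\delta^2].$$

*Proof.* The columns $t^+$ and $t^-$ of $A$ coincide. The first-order change of $A$ is therefore

$$\dot A=iA\circ\Omega_\delta=\sum_t(x_tv_t^*+v_tx_t^*),\qquad x_t(\alpha)=iA_{\alpha t^+}b_t(\alpha).$$

By (10),

$$\langle[u_p,z],x_t\rangle=\langle z,f_t^\perp\rangle\sum_cR_{0c}u_p(c)\theta(c)\delta(c).$$

This vanishes for $p=2$ by parity. For $p=1,3$ it gives

$$E_px_t=\mu_pu_p(0)\,\nu_p[\theta\delta]\,[u_p,f_t^\perp].\tag{16}$$

Let $P_\lambda$ be the eigenprojector of $A$ for the eigenvalue $\lambda$. First-order perturbation theory [12] gives

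$$\dot\Pi_j=\sum_{p\le j/2}\ \sum_{\lambda<\lambda_j(A)}\frac{E_p\dot AP_\lambda+P_\lambda\dot AE_p}{\mu_p-\lambda}.$$

Since $v_t\in\ker A$, we have $E_p\dot A=\sum_tE_px_tv_t^*$, and only $\lambda=0$ contributes. Hence

$$\dot\Pi_j=\sum_t(y_tv_t^*+v_ty_t^*),\qquad y_t=\sum_{p\le j/2}\frac{E_px_t}{\mu_p}.\tag{17}$$

By (14), $DF_j(0)\Omega_\delta$ has the same form as $\Omega_\delta$, with $b_t(\alpha)$ replaced by

$$\operatorname{Im}\frac{y_t(\alpha)}{\Pi_j(A)_{\alpha t^+}}=\frac{\sum_pu_p(c_\alpha)u_p(0)\,\nu_p[\theta\delta]}{\sum_pu_p(c_\alpha)u_p(0)}\,\psi_t(h_\alpha).$$

We used (13), (16) and $u_2(0)=0$. The sums run over $p=1$ when $j=4$, and over $p=1,3$ when $j=6$. This proves the formulas for $M_4$ and $M_6$.

The second-order perturbation formula for $\lambda_5+\lambda_6$ is

$$2q(\Omega)=\sum_{\lambda\ne\mu_3}\frac{\|E_3\dot AP_\lambda\|_F^2}{\mu_3-\lambda}-\frac12\sum_{\alpha,\beta}D_{\alpha\beta}\Omega_{\alpha\beta}^2,\tag{18}$$

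where

$$D_{\alpha\beta}=\overline{(E_3)_{\alpha\beta}}A_{\alpha\beta}=u_3(c_\alpha)u_3(c_\beta)B_{c_\alpha c_\beta}|\langle h_\alpha,h_\beta\rangle|.$$

For $\Omega=\Omega_\delta$, again only $\lambda=0$ contributes. By (16), the first sum in (18) equals

$$\frac2{\mu_3}\sum_t\|E_3x_t\|^2=8\mu_3u_3(0)^2\nu_3[\theta\delta]^2.$$

For the second sum, write $\Omega_\delta=X-X^{\mathsf T}$ with $X=\sum_tb_tv_t^{\mathsf T}$. The cross terms $D_{\alpha\beta}X_{\alpha\beta}X_{\beta\alpha}$ cancel between $\beta=t^+$ and $\beta=t^-$. Thus (10) gives

$$\frac12\sum_{\alpha,\beta}D_{\alpha\beta}(\Omega_\delta)_{\alpha\beta}^2=2\sum_{t,\alpha}D_{\alpha t^+}b_t(\alpha)^2=8\mu_3u_3(0)^2\nu_3[\theta\delta^2].$$

Substitution in (18) finishes the proof. ∎

**Lemma 6 (overtaking property).** *For large $m$, Assumption 1(ii) holds.*

*Proof.* Put $\bar\theta_p=\nu_p[\theta]$ and $\Delta=\bar\theta_3-\bar\theta_1$. Lemma 5 gives

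$$\delta':=M_6\mathbf1=\bar\theta_1\mathbf1+\Delta\tau,\qquad M_4\delta'=\rho^2\mathbf1,\qquad\rho^2:=\bar\theta_1^2+\Delta\nu_1[\theta\tau].$$

By (12), for $c\in\mathbb Z_5$,

$$\nu_1(c)\to\frac{|\cos(2\pi c/5)|}{1+\sqrt5},\qquad\nu_3(c)\to B_{0c},\qquad\tau(c)\to\frac1{1+2\cos(2\pi c/5)}.$$

At the remaining cell, $\tau(*)\to1/3$ and

$$m\nu_1(*)\to\frac{\kappa w_{\mathcal O}}{(1+\sqrt5)w},\qquad m\nu_3(*)\to\frac{\kappa w_{\mathcal O}}w.$$

It follows that

$$\Delta=(\theta_{\mathcal O}-\theta_{\mathcal T})\big(\nu_3(*)-\nu_1(*)\big)$$

is positive for large $m$ and tends to zero. Also $\bar\theta_1,\bar\theta_3\to\theta_{\mathcal T}$ and $\rho^2\to\theta_{\mathcal T}^2$, so we may take $\rho\in(0,1)$.

Set $\omega=\Omega_{\mathbf1}$ and $\omega'=\Omega_{\delta'}/\rho$. The two equations in Assumption 1(ii) hold. The remaining inequality is $\rho^2Q(\mathbf1)>Q(\delta')$. Expanding $Q$ gives

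$$Q(\mathbf1)=-\bar\theta_3(1-\bar\theta_3),\qquad Q(\delta')=\bar\theta_1^2Q(\mathbf1)-2\Delta\bar\theta_1(1-\bar\theta_3)\nu_3[\theta\tau]+\Delta^2Q(\tau).$$

Therefore

$$\frac{\rho^2Q(\mathbf1)-Q(\delta')}\Delta=(1-\bar\theta_3)\big(2\bar\theta_1\nu_3[\theta\tau]-\bar\theta_3\nu_1[\theta\tau]\big)-\Delta Q(\tau).\tag{19}$$

The limits of $\tau$ at $0,\pm1,\pm2$ are $1/3$, $(\sqrt5-1)/2$ and $-(\sqrt5+1)/2$. Hence $\nu_3[\tau]\to1/3+2\sqrt5$. Since $\nu_1$ tends to a probability vector, $\lim\nu_1[\tau]<1$. As $Q(\tau)$ is bounded, the limit of (19) exceeds

$$(1-\theta_{\mathcal T})\theta_{\mathcal T}^2\big(4\sqrt5-\tfrac13\big)>0.\qquad∎$$

Fix $m$ large enough for Lemmas 4 and 6. Theorem 1 now proves part (i).

For part (ii), reduce to $N\le L/2$ as before. Taking complements of the projectors changes the sum of their squared diagonal entries only by a constant. Let

$$C_1=J_2\oplus J_2,\qquad C_2=2I_3-J_3.$$

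Both have the top eigenvalue $2$ with multiplicity two, and their other eigenvalues are $0$ and $-1$, respectively. Their top eigenprojectors $K_1=C_1/2$ and $K_2=I_3-J_3/3$ satisfy $\operatorname{sgn}K_i=C_i$.

In (7), tensor the first summand with $C_1$ and the second with $C_2$. Choose the stationary blocks at level $2\lambda^\star$, with $n_0=7n$ and $N'=N-20$. Since $-\lambda_n(A)<2\lambda^\star$, the eigenvalues arising from $0$ and $-1$ stay below that level. The first two projectors in (8) are therefore tensored with $K_1$ and $K_2$, and the proof of Theorem 1 applies unchanged.

The sums of squared diagonal entries of $K_1$ and $K_2$ are $1$ and $4/3$. Put $s_j=\sum_\alpha\Pi_j(A)_{\alpha\alpha}^2$, and note that $s_6>s_4$. The two subsequential limits of $a^{-2}\sum_i(G_k)_{ii}^2$ differ by

$$\big(s_4+\tfrac43s_6\big)-\big(s_6+\tfrac43s_4\big)=\tfrac13(s_6-s_4)>0.$$

Theorem 3 is proved. ∎

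**Remark 3.** Each of the three figures has a separate role. The pentagon supplies two projectors with the same signs. The tetrahedron supplies a perturbation that decays at the rate $\theta_{\mathcal T}<1$. With only these two, $\Delta=0$ and the competing blocks tie to second order. The octahedron breaks the tie in the required direction, because $\theta_{\mathcal O}>\theta_{\mathcal T}$.

### 3.2 Line packings

For packing $L$ lines in $\mathbb C^N$, Dhillon et al. [3] alternate between $\mathbb H_\zeta$, for a chosen coherence bound $\zeta$, and

$$\mathbb G'=\{G\succeq0:\ \operatorname{rank}G\le N,\ \operatorname{trace}G=L\}.$$

The projection onto $\mathbb G'$ keeps the top $N$ eigenvalues, shifts them by a common amount and takes positive parts, so that the trace becomes $L$. It is unique when $\lambda_N>\lambda_{N+1}$ [3, Proposition 3].

**Theorem 4.** *There are $L_0$ and $\eta_0>0$ such that the following holds whenever $L\ge L_0$, $10\le N\le L/2$ and $0<\zeta\le\eta_0L/N$. Alternating projection between $\mathbb G'$ and $\mathbb H_\zeta$ has a run in which every projection is unique and $G_k$ has exactly two cluster points.*

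By (2), this includes $\zeta=\xi$ for large $L$.

*Proof.* Write $H=I+\zeta(X-I)$ and $\eta=\zeta/a$. Let $\bar\lambda$ be the mean of the top $N$ eigenvalues of $X$. If $X$ has a gap at position $N$ and $2\eta\|X\|_2<1$, then all shifted eigenvalues are positive, and

$$\mathcal P_{\mathbb G'}(H)=a(1-\eta\bar\lambda)(I+\gamma X)\Pi_N(X),\qquad\gamma=\frac\eta{1-\eta\bar\lambda}.\tag{20}$$

Matrices of the form (7) have spectral norm bounded independently of $N$ and $L$. For them, $\gamma=O(\eta)$ uniformly.

Define $F_j^\gamma$ by (14), with $\Pi_j(A(\Omega))$ replaced by $(I+\gamma A(\Omega))\Pi_j(A(\Omega))$. This matrix still commutes with $U_1,U_2,U_3$. At $\Omega=0$ it equals $\sum_{p\le j/2}(1+\gamma\mu_p)E_p$. By (13), its sign is $A$ for small $\gamma$. Thus $F_j^\gamma$ maps into $\mathbb W$ and fixes $0$.

In the derivative (17), the factor $1/\mu_p$ becomes $(1+\gamma\mu_p)/\mu_p$. So Lemma 5 remains valid after each product $u_p(c)u_p(0)$ in (15) is multiplied by $1+\gamma\mu_p$. The strict inequalities of Lemma 6 persist for all small $\gamma$. The stationary blocks keep their signs by Lemma 2(ii).

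Now use $F_4^\gamma$ and $F_6^\gamma$ in (5), where $\gamma$ is computed by (20) from the smooth function

$$\bar\lambda(\Omega,\Omega')=\frac1N\Big(\sum_{j\le6}\lambda_j(A(\Omega))+\sum_{j\le4}\lambda_j(A(\Omega'))+\operatorname{trace}(C\Pi^C)\Big).$$

Since $F_j^\gamma(0)=0$ for every small $\gamma$, the variation of $\gamma$ does not contribute to $D\Psi(0)$. Lemma 1 and (6)–(8) apply as before.

The matrix $G_{k+1}/a$ has the zero entries of (8) and differs from (8) entrywise by $O(\eta)$. For small $\eta_0$, every other off-diagonal entry is therefore clipped, and (7) gives a run of the method. The even and odd subsequences of $G_k$ converge to matrices with different ranges. ∎

## 4 Conclusion

Uniqueness of all projections does not guarantee convergence of the alternating projection method for complex ETFs, or of its variant for line packings. The eigenvalue gap can stay positive at every step and close in the limit, while two eigenspaces exchange places forever. For the ETF method, this cannot happen at a local minimizer.

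Our initializations are block diagonal and highly symmetric, and we have not computed $L_0$. The results do not decide whether the method converges from almost every initialization. They also do not decide the real case, where a clipped entry is locally constant and the phase perturbations used here are unavailable.

## References

[1] Z. Zhu and X. Li, "Convergence analysis of alternating projection method for nonconvex sets," arXiv:1802.03889, 2018.

[2] J. A. Tropp, I. S. Dhillon, R. W. Heath, and T. Strohmer, "Designing structured tight frames via an alternating projection method," *IEEE Trans. Inform. Theory*, vol. 51, pp. 188–209, 2005.

[3] I. S. Dhillon, R. W. Heath, T. Strohmer, and J. A. Tropp, "Constructing packings in Grassmannian manifolds via alternating projection," *Experiment. Math.*, vol. 17, pp. 9–35, 2008. Numbering follows arXiv:0709.0535.

[4] D. Noll, "Alternating projections with applications to Gerchberg–Saxton error reduction," arXiv:2104.02161, 2021.

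[5] H. H. Bauschke and D. Noll, "On cluster points of alternating projections," *Serdica Math. J.*, vol. 39, pp. 355–364, 2013.

[6] H. H. Bauschke and D. Noll, "On the local convergence of the Douglas–Rachford algorithm," *Arch. Math.*, vol. 102, pp. 589–600, 2014.

[7] A. S. Lewis, D. R. Luke, and J. Malick, "Local linear convergence for alternating and averaged nonconvex projections," *Found. Comput. Math.*, vol. 9, pp. 485–513, 2009.

[8] D. Noll and A. Rondepierre, "On local convergence of the method of alternating projections," *Found. Comput. Math.*, vol. 16, pp. 425–455, 2016.

[9] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality," *Math. Oper. Res.*, vol. 35, pp. 438–457, 2010.

[10] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, pp. 459–494, 2014.

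[11] M. Fickus, D. G. Mixon, and J. C. Tremain, "Steiner equiangular tight frames," *Linear Algebra Appl.*, vol. 436, pp. 1014–1027, 2012.

[12] T. Kato, *Perturbation Theory for Linear Operators*, Chapter II. Springer, 1966.

[13] G. Basso, "Computation of maximal projection constants," *J. Funct. Anal.*, vol. 277, pp. 3560–3585, 2019.
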